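\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}

\title[Orthonormal columns near the worst hyperplane]{Orthonormal columns near the worst hyperplane: a threshold at half the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Chr\'etien's constrained Restricted Invertibility problem, a matrix with unit columns in $\R^n$ must contain, for every unit vector $v$, a well conditioned set of $s$ columns within distance $\delta$ of $v^\perp$. We study how many columns this takes when the selected ones have to be orthonormal, or nearly so. For fixed $s<n$ and exactly orthonormal columns, the number needed is of order $1/\delta$ if and only if $s\le n/2$. If $\theta=2s/n-1>0$, it lies between $\delta^{-1-\theta+o(1)}$ and $O_n(\delta^{-1-200\theta})$. For $n=3$ and $s=2$ it is $\delta^{-3/2}$ up to a logarithm. The upper bound comes from an arithmetic example: in every dimension, $O_n(\delta^{-40})$ unit vectors suffice to provide $n-1$ orthonormal vectors within distance $\delta$ of any hyperplane through the origin.
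\end{abstract}

\maketitle

\section{Introduction}

Let $X\in\R^{n\times p}$ have columns of unit Euclidean norm. For $\rho\in(0,1]$, write $\mathcal S_{s,\rho}(X)$ for the collection of sets $I$ of $s$ column indices with $\sigma_{\min}(X_I)\ge\rho$. This paper is about the smallest possible value of the index
\[
\gamma_{s,\rho}(X)=\sup_{\|v\|\le1}\ \inf_{I\in\mathcal S_{s,\rho}(X)}\|X_I^tv\|_\infty,
\]
which Chr\'etien \cite{Chr} introduced for $\rho<1$. The index is at most $\delta$ when every hyperplane through the origin has $s$ well conditioned columns within distance $\delta$. At the endpoint $\rho=1$, these columns must be orthonormal.

\subsection{The constrained problem and its limits}

Bourgain and Tzafriri \cite{BT} proved that a square matrix with unit columns has a submatrix with at least $cp/\|X\|^2$ columns whose smallest singular value is bounded below by an absolute constant. Spielman and Srivastava \cite{SS} obtained any prescribed lower bound $\rho<1$ with $\lfloor(1-\rho)^2p/\|X\|^2\rfloor$ columns. For the constrained problem, the main theorem of \cite{Chr} states that independent uniform columns give
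\begin{equation}\label{source}
\gamma_{s,\rho}(X)\le 80\,\frac{\log p}{p}
\end{equation}
with high probability, under some conditions on $n$ and $p$, for $s$ up to order $(1-\rho)^2n/(\log^2p\,\log n)$.

The constant in \eqref{source} has to be allowed to depend on the dimension. Indeed, Mart\'inez and Ortega-Moreno \cite{MO} proved that some unit vector $v$ satisfies $\sum_j\la X_j,v\ra^{-2}\le p^2$. Hence $\gamma_{s,\rho}(X)\ge\sqrt s/p$, which contradicts \eqref{source} when $s>6400\log^2p$. We shall not use \eqref{source}, and our multiplicative constants will depend on $n$.

This lower bound does not involve $\rho$, and it leaves the power of $p$ intact. We ask for which $s$ the rate $p^{-1+o(1)}$ can be achieved uniformly in $\rho$, by any matrices whatever, and what replaces it for larger $s$.

The closest earlier work concerns the Erd\H os--Purdy problem of counting congruent simplices, since an orthonormal tuple is a regular simplex. Agarwal and Sharir \cite{AS} reduced that problem to a family of linear programs and treated small dimensions. Frankl and Kupavskii \cite{FK} proved the bound $O(p^{(5n+s)/8+\epsilon})$ for simplices with $s$ vertices among $p$ points of $\R^n$, $n\ge4$. By a volume argument, this rules out the rate $p^{-1+o(1)}$ at $\rho=1$ when $s>5n/7$. They also found the optimal count, up to $p^\epsilon$, for $s=\lfloor n/2\rfloor+1$. In that case, at $\rho=1$, their result gives the exponent of our lower bound for even $n$, and a slightly better one for odd $n$.

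The standard examples with many simplices are Lenz's unions of orthogonal circles. They solve our problem for $s\le n/2$. Beyond that, a tuple must take two vectors from one circle, and it then fails for every $v$ with a sizeable component in the plane of that circle. Our main task is to find an example whose orthonormal tuples have many different spans.

\subsection{Main results}

\begin{defi}
For $1\le s<n$, let $N_{n,s}(\delta,\rho)$ be the least $p$ such that some $X\in\R^{n\times p}$ with unit columns has $\gamma_{s,\rho}(X)\le\delta$.
\end{defi}

This number is nondecreasing in $s$ and $\rho$, and nonincreasing in $\delta$. Taking one orthonormal basis of $v^\perp$ for each $v$ in a $\delta$-net of the sphere gives
\begin{equation}\label{net}
N_{n,s}(\delta,\rho)=O_n(\delta^{-(n-1)}).
\end{equation}
The true exponent turns out to be bounded independently of $n$. At $\rho=1$, its excess over $1$ is comparable, within absolute constants, to the excess of $s/n$ over $1/2$.

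\begin{theo}\label{main}
Let $1\le s<n$ and $\epsilon>0$. Set
\[
\theta=\max\Big\{\frac{2s}{n}-1,\,0\Big\},\qquad a=2^{-ns}.
\]
There are $c=c(n,\epsilon)>0$ and $C=C(n)$ such that, for all $\delta\in(0,1/2]$ and $\rho\in(0,1]$,
\begin{equation}\label{twosided}
\frac c\delta\,\big(\delta+(1-\rho)^a\big)^{-\theta+\epsilon}
\ \le\ N_{n,s}(\delta,\rho)\ \le\
\frac C\delta\,\big(\delta+1-\rho\big)^{-200\theta}.
\end{equation}
Moreover,
\begin{equation}\label{forty}
N_{n,n-1}(\delta,1)\le C\delta^{-40}.
\end{equation}
\end{theo}

In the first case above the threshold we find the exact exponent.

\begin{theo}\label{three}
There are absolute constants $c,C>0$ such that, for $\delta\in(0,1/2]$,
\[
c\,\delta^{-3/2}\le N_{3,2}(\delta,1)\le C\,\delta^{-3/2}\log(1/\delta).
\]
\end{theo}

We do not determine the exact exponent when $n\ge4$ and $s>n/2$, and the numbers $40$, $200$ and $a$ have not been optimized. Theorem \ref{main} answers the question above as follows.

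\begin{cor}
Fix $1\le s<n$, and let $\gamma^*(p)=\sup_{0<\rho<1}\inf_X\gamma_{s,\rho}(X)$, where $X$ ranges over the $n\times p$ matrices with unit columns. As $p\to\infty$, the quantity $\gamma^*(p)$ is of order $1/p$ if $s\le n/2$. If $s>n/2$, then
\[
p^{-n/(2s)-o(1)}\le\gamma^*(p)\le O_n\big(p^{-1/(1+200\theta)}\big).
\]
\end{cor}

\begin{proof}
Adding columns or decreasing $\rho$ cannot increase the index, so \eqref{twosided} with $\rho=1$ gives the upper bounds. If $\gamma^*(p)<\delta\le1/2$, then \eqref{twosided} with $\rho=1-\delta^{1/a}$ gives $p\ge c\delta^{-1}(2\delta)^{-\theta+\epsilon}$. For $s\le n/2$, use \eqref{trivial} below instead.
\end{proof}

\section{Proof of Theorem \ref{main}}

The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$, and on $\epsilon$ or $\beta$ where these occur. We write $N_{n,s}(\delta)=N_{n,s}(\delta,1)$. In upper bounds for this quantity we may assume that $\delta$ is small. The uniform probability measure on $S^{n-1}$ is denoted by $\mu$, and $\angle(x,y)$ is the angle between the lines $\R x$ and $\R y$.

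An \emph{$s$-frame} is an orthonormal $s$-tuple. A tuple $(x_i)$ \emph{$\delta$-serves} $v$ if $|\la x_i,v\ra|\le\delta$ for all $i$. If $x_1,\dots,x_s$ span a parallelepiped of $s$-dimensional volume $V>0$, then
\begin{equation}\label{slab}
\mu\{v:\ |\la x_i,v\ra|\le\delta_i\text{ for all }i\}\lesssim\delta_1\cdots\delta_s/V,
\end{equation}
because the segments joining this set to the origin lie in the unit ball and in the same slabs. The case of a single vector gives
\begin{equation}\label{trivial}
N_{n,s}(\delta,\rho)\gtrsim1/\delta.
\end{equation}
We shall also use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{CS}
\mu\Big(\bigcup_iS_i\Big)\ge\Big(\sum_i\mu(S_i)\Big)^2\Big/\sum_{i,j}\mu(S_i\cap S_j).
\end{equation}

We begin with \eqref{forty}. The idea is to build many rational orthogonal matrices in which one column has a large denominator $H$, while every other column has denominator $H^{O(1/n)}$. The latter columns then come from a set of only $H^{O(1)}$ vectors.

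\subsection{Completing a contraction to an orthogonal matrix}

A lattice in $\Q^d$, of any rank, is \emph{integral} if its inner products are integers. It is \emph{unimodular} if, in addition, its Gram determinant is $1$. Our first tool is a form of Kneser's neighbour construction \cite{Kne}.

\begin{lemm}\label{neighbour}
If $\Gamma\subset\Q^d$ is an integral lattice, then
\[
\widehat\Gamma=\Gamma+\{z\in\Z^d:\ \la z,\Gamma\ra\subset\Z\}
\]
is unimodular of rank $d$.
\end{lemm}

\begin{proof}
The second summand is the dual of $\Z^d+\Gamma$. Thus $\widehat\Gamma$ has rank $d$, and it is clearly integral. A vector $y$ in its dual lies in $\Z^d+\Gamma$, say $y=z+x$ with $z\in\Z^d$ and $x\in\Gamma$. Both $y$ and $x$ have integer inner products with $\Gamma$, hence so does $z$. Therefore $y\in\widehat\Gamma$, and $\widehat\Gamma$ is self-dual.
\end{proof}

The second is an arithmetic version of Halmos's dilation of a contraction \cite{Hal}.

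\begin{lemm}\label{dilation}
There is a positive integer $b=b(n)$ with the following property. Let $m,d,q$ be positive integers with $m+d+3=n$, and let $\Lambda\subset\Q^d$ be unimodular of rank $d$. Suppose that $A\in\R^{m\times d}$ satisfies $\|A\|\le1$ and $A\Lambda\subset q^{-1}\Z^m$. Then $A$ is the upper left block of an orthogonal $n\times n$ matrix $U$ such that
\[
U(\Lambda\times\Z^{n-d})\subset(bq)^{-1}\Z^n.
\]
\end{lemm}

The proof is in Appendix \ref{appA}.

\subsection{Constructing frames with small denominators}\label{construct}

For $n\le41$, \eqref{forty} follows from \eqref{net}. Assume that $n\ge42$ and set
\[
k=\lfloor n/7\rfloor,\qquad r=k+4,\qquad m=n-r.
\]
These integers satisfy
\begin{equation}\label{param}
n-1\le8k,\qquad m-1\ge2n/3,\qquad n-3r-2\ge n/5.
\end{equation}
Let $h$ be large. By the prime number theorem in arithmetic progressions, there are distinct primes $h_1,\dots,h_k\in[h,2h]$ congruent to $1$ modulo $4$. Put
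\[
H=h_1\cdots h_k,\qquad T=H^{4/(m-1)}.
\]
Let $\cG$ be the set of primitive vectors $v\in\Z^m$ such that $\|v\|=H$ and $v^\perp$ is spanned over $\R$ by integer vectors of length at most $T$.

\begin{lemm}\label{good}
For large $h$, we have $|\cG|\gtrsim H^{m-2}$.
\end{lemm}

The proof is in Appendix \ref{appB}.

\medskip
{\bf Step 1: A model lattice.}
Let $e_0,\dots,e_k$ be the standard basis of $\Q^{k+1}$. Choose integers $\iota_j$ with $\iota_j^2\equiv-1\pmod{h_j^2}$, and define
\[
w_j=\frac H{h_j^2}(e_0+\iota_je_j),\qquad 1\le j\le k.
\]
The numbers $\|w_j\|^2=(H/h_j)^2(1+\iota_j^2)/h_j^2$ and $\la w_i,w_j\ra=H^2/(h_ih_j)^2$, $i\ne j$, are integers. So the $w_j$ generate an integral lattice $\Gamma$. Let $\Lambda=\widehat\Gamma$ and $v_0=He_0$. The vectors $v_0$ and $h_je_j$ have integer coordinates and integer inner products with every $w_i$. Hence
\[
v_0,\ h_1e_1,\ \dots,\ h_ke_k\in\Lambda.
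\]
The numbers $\la v_0,w_j\ra=(H/h_j)^2$ have greatest common divisor $1$, so some $u_0\in\Lambda$ satisfies $\la u_0,v_0\ra=1$.

\medskip
{\bf Step 2: Sending $v_0$ to a given $v\in\cG$.}
Choose $u\in\Z^m$ with $\la u,v\ra=1$, and set
\[
A_0=vu_0^t+uv_0^t-H^2uu_0^t.
\]
Then $A_0\Lambda\subset\Z^m$, $A_0v_0=v$ and $A_0^tv=v_0$. It follows that $A_0-H^{-2}vv_0^t$ vanishes on $v_0$ and has range in $v^\perp$. Let $z_1,\dots,z_{m-1}$ be integer vectors of length at most $T$ spanning $v^\perp$. There are real numbers $\alpha_{ij}$ such that
\[
A_0=H^{-2}vv_0^t+\sum_{i=1}^{m-1}\sum_{j=1}^k\alpha_{ij}\,z_i(h_je_j)^t.
\]
Take $q=\lceil2mkhT\rceil$ and define
\[
A=A_0-\frac1q\sum_{i,j}\lfloor q\alpha_{ij}\rfloor\,z_i(h_je_j)^t.
\]
Since $\Lambda$ is integral, $A\Lambda\subset q^{-1}\Z^m$. Also, $Ae_0=v/H$, and $A$ maps $e_0^\perp$ into $v^\perp$ with norm at most $2mkhT/q\le1$. Thus $\|A\|=1$.

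Apply Lemma \ref{dilation} with $d=k+1$. The first column of $U$ is $(v/H,0)$, because $v/H$ already has norm one. The remaining columns form an orthonormal basis of $(v,0)^\perp\subset\R^n$. Since $h_je_j\in\Lambda$, each of them belongs to $Q^{-1}\Z^n$ for some $Q$ in
\[
\mathcal Q=\{bq,\ bqh_1,\ \dots,\ bqh_k\}.
\]
This set does not depend on $v$, and its elements are $O(h^2T)$.

\medskip
{\bf Step 3: Moving the subspace $\R^m\times\{0\}$.}
We use two counting facts about a subspace of dimension $d\ge1$. It contains at most $L^d$ vectors with all coordinates in $\{1,\dots,L\}$, and at most $2(2R+1)^{d-1}$ integer vectors of length $R$. Indeed, some $d$ coordinates determine a vector of the subspace, and fixing $d-1$ of them leaves a line, which meets a sphere at most twice.

Set $L=\lceil H^{1/(n-3r-2)}\rceil$ and $\ell=bnL$. For each $(n-r-3)\times r$ matrix $M$ with entries in $\{1,\dots,L\}$, apply Lemma \ref{dilation} to the contraction $M/(nL)$ and the lattice $\Z^r$. After permuting columns, we obtain an orthogonal matrix $R_M$ with entries in $\ell^{-1}\Z$ and upper right block $M/(nL)$. Let $Y_M$ be the span of its last $r$ columns, and put
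\[
\cV_M=\{R_M(v,0):\ v\in\cG\}\subset Y_M^\perp\cap\ell^{-1}\Z^n,\qquad \cV=\bigcup_M\cV_M.
\]
By Step 2, for every $z\in\cV$ the hyperplane $z^\perp$ has an orthonormal basis in
\[
\cX_0=S^{n-1}\cap\bigcup_{Q\in\mathcal Q}(\ell Q)^{-1}\Z^n.
\]
The second counting fact gives
\begin{equation}\label{sizeX}
|\cX_0|\lesssim(\ell h^2T)^{n-1}.
\end{equation}

To estimate $|\cV|$, draw $M$ and $M'$ independently and uniformly. Let $J$ be the number of columns of $[M,M']$ which lie in the span of the preceding columns. Given its predecessors, a column does so with probability at most
\[
L^{(2r-1)-(n-r-3)}\le1/H.
\]
Therefore $\mathbb E\,H^J\le2^{2r}$. We have $\dim(Y_M+Y_{M'})\ge2r-J$. So the vectors $v\in\cG$ with $R_M(v,0)\in\cV_{M'}$ lie in a subspace of dimension at most $n-2r+J$. Consequently,
\[
\mathbb E\,|\cV_M\cap\cV_{M'}|\lesssim\mathbb E\,H^{n-2r+J-1}\lesssim H^{n-2r-1}.
\]
The probabilities $\mathbb P(z\in\cV_M)$, $z\in\cV$, have sum $|\cG|$, and the sum of their squares is $\mathbb E\,|\cV_M\cap\cV_{M'}|$. The Cauchy--Schwarz inequality and Lemma \ref{good} now give
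\begin{equation}\label{sizeV}
|\cV|\gtrsim H^{2(m-2)-(n-2r-1)}=H^{n-3}.
\end{equation}

\subsection{From part of the sphere to every direction}

The following is the standard random covering argument, in the manner of Rogers \cite{Rog}.

\begin{lemm}\label{rotate}
Let $0<\delta\le1/2$. If the $s$-frames in a finite set $\cX\subset S^{n-1}$ together $(\delta/2)$-serve a set of measure at least $\alpha>0$, then
\[
N_{n,s}(\delta)\lesssim|\cX|\,\alpha^{-1}\log(1/\delta).
\]
\end{lemm}

\begin{proof}
Take a $(\delta/2)$-net of the sphere with at most $(1+4/\delta)^n$ points, and $j$ independent uniformly rotated copies of $\cX$. A point of the net is $(\delta/2)$-served by no copy with probability at most $e^{-\alpha j}$. If $j>n\alpha^{-1}\log(1+4/\delta)$, some choice of copies $(\delta/2)$-serves the whole net, and hence $\delta$-serves the sphere.
\end{proof}

The unit vectors $z/H$, $z\in\cV$, are $1/(\ell H)$-separated. The open caps of radius $1/(2\ell H)$ around them are disjoint, and each is $1/(2H)$-served by an $(n-1)$-frame in $\cX_0$. By \eqref{sizeV}, their total measure is $\gtrsim H^{-2}\ell^{-(n-1)}$. Lemma \ref{rotate} and \eqref{sizeX} yield
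\[
N_{n,n-1}(1/H)\lesssim(\ell^2h^2T)^{n-1}H^2\log H.
\]
By \eqref{param}, we have $\ell^{2(n-1)}\lesssim H^{10}$, $h^{2(n-1)}\le H^{16}$ and $T^{n-1}\le H^6$. The right hand side is therefore $O(H^{34}\log H)$. Taking $h=\delta^{-1/k}$, so that $1/\delta\le H\le2^k/\delta$, proves \eqref{forty}.

\subsection{An upper bound for all $s$ and $\rho$}

Placing two sets of vectors in orthogonal subspaces shows that
\begin{equation}\label{sum}
N_{n+n',s+s'}(\delta)\le N_{n,s}(\delta)+N_{n',s'}(\delta).
\end{equation}
Every great circle meets every hyperplane through the origin. So if $2s\le n$, then $\delta$-nets of $s$ mutually orthogonal great circles give
\begin{equation}\label{lenz}
N_{n,s}(\delta)\lesssim1/\delta.
\end{equation}
This is Lenz's configuration.

\medskip
{\bf Step 1: Just above the threshold.}
We claim that, for each integer $u\ge1$,
\begin{equation}\label{odd}
N_{2u+1,u+1}(\delta)\lesssim\delta^{-1-40/u}\log(1/\delta).
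\end{equation}
Put $\eta=\delta^{1/(2u)}$. By \eqref{forty}, there is a set $\cX\subset S^{2u}$ of $O(\eta^{-40})$ vectors whose $2u$-frames $\eta$-serve the sphere. Every line through the origin is then within angle $O(\eta)$ of a unit normal to one of these frames. Among these normals, choose a maximal set $\mathcal Z$ with pairwise angles at least $\eta$.

By comparison of volumes, $|\mathcal Z|\asymp1/\delta$, and at most $O(\alpha^{2u}/\delta)$ members of $\mathcal Z$ are within angle $\alpha\ge\eta$ of a given one. Summing over dyadic $\alpha$, we get
\[
\sum_{z'\in\mathcal Z\setminus\{z\}}\frac1{\angle(z,z')}\lesssim\frac1\delta\qquad(z\in\mathcal Z).
\]
The zones $S_z=\{v:|\la z,v\ra|\le\delta/2\}$ have measure $\asymp\delta$. By \eqref{slab}, $\mu(S_z\cap S_{z'})\lesssim\delta^2/\angle(z,z')$ for $z\ne z'$. Hence \eqref{CS} shows that their union has measure $\gtrsim1$.

Let $\cX'$ consist of $\mathcal Z$ and of a $(\delta/2)$-net of each great circle spanned by two orthogonal members of $\cX$. We can arrange that $|\cX'|\lesssim\eta^{-80}/\delta=\delta^{-1-40/u}$. For $z\in\mathcal Z$, split a $2u$-frame normal to $z$ into $u$ pairs. They span circles orthogonal to each other and to $z$. Any $v\in S_z$ is $(\delta/2)$-served by $z$ together with one net point from each circle. Lemma \ref{rotate} proves \eqref{odd}.

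\medskip
{\bf Step 2: General $s$.}
We show that
\begin{equation}\label{exact}
N_{n,s}(\delta)\lesssim\delta^{-1-200\theta}.
\end{equation}
By \eqref{lenz}, we may assume that $j=2s-n$ is positive. With $t=n-s$, we have $n=j+2t$, $s=j+t$ and $\theta=j/n$. If $t<j$, then $\theta>1/3$ and \eqref{forty} suffices.

Otherwise let $u=\lfloor t/j\rfloor\ge1$. Split $\R^n$ orthogonally into $j$ spaces of dimension $2u+1$ and $t-ju$ planes. These supply $j(u+1)+t-ju=s$ vectors. By \eqref{sum}, \eqref{lenz} and \eqref{odd},
\[
N_{n,s}(\delta)\lesssim\delta^{-1-40/u}\log(1/\delta).
\]
Since $1/\theta<2u+3\le5u$, we have $40/u<200\theta$, and \eqref{exact} follows.

\medskip
{\bf Step 3: General $\rho$.}
Put $\eta=(1-\rho)/(4n)$. If $\eta\le\delta$, then \eqref{exact} already gives the upper bound in \eqref{twosided}. Otherwise, take a set $\cX$ of $N_{n,s}(\eta)$ unit vectors whose $s$-frames $\eta$-serve the sphere. Replace each $x\in\cX$ by the normalizations of the vectors
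\[
x+j\delta e_i,\qquad 1\le i\le n,\quad j\in\Z,\quad|j\delta|\le2\sqrt n\,\eta,
\]
where $(e_i)$ is the standard basis of $\R^n$. These vectors have norm at least $1/2$, and their normalizations are within $4\sqrt n\,\eta$ of $x$.

Given a unit vector $v$, choose $i$ with $|v_i|\ge n^{-1/2}$ and a frame in $\cX$ which $\eta$-serves $v$. For each $x$ in the frame, an integer $j$ nearest to $-\la x,v\ra/(\delta v_i)$ is in the allowed range and gives $|\la x+j\delta e_i,v\ra|\le\delta/2$. The normalized tuple $\delta$-serves $v$, and its smallest singular value is at least $1-4n\eta=\rho$. Thus
\[
N_{n,s}(\delta,\rho)\lesssim\frac\eta\delta\,N_{n,s}(\eta)\lesssim\delta^{-1}\eta^{-200\theta}.
\]
This completes the proof of the upper bound.

\subsection{Covering the almost orthonormal tuples by boxes}

We follow the recursive scheme of Agarwal and Sharir \cite{AS}, also used in \cite{FK}. We need to bound the linear program which it produces for orthonormal tuples, and to allow errors in the orthogonality. Call a tuple of unit vectors \emph{$\eta$-orthogonal} if $|\la x_i,x_j\ra|\le\eta$ whenever $i\ne j$. Write $P_E$ for the orthogonal projection onto $E$.

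\medskip
{\bf Step 1: The linear program.}

\begin{lemm}\label{LP}
There is $\lambda=\lambda(n)\in(0,1]$ with the following property. Let $(x_i)_{i\in I}$, $|I|\le n$, be a $\lambda$-orthogonal tuple in $\R^n$, and let $E_i\ni x_i$ be subspaces with $d_i=\dim E_i-1\ge1$. Let $\sim$ be the adjacency relation of a simple graph on $I$ such that $\|P_{E_i}P_{E_j}\|\le\lambda$ for distinct nonadjacent $i,j$. Then there are $t_i\ge0$ with
\begin{equation}\label{weights}
d_it_i+\sum_{j\sim i}t_j\ge1\quad(i\in I),\qquad\sum_{i\in I}d_it_i\le\frac n2.
\end{equation}
\end{lemm}

\begin{proof}
The conclusion depends only on the graph and the numbers $d_i$, for which there are finitely many choices. By compactness, a choice which satisfies the hypotheses for arbitrarily small $\lambda$ also satisfies them for $\lambda=0$. It is therefore enough to treat $\lambda=0$.

Let $t$ minimize the coercive function
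\[
\frac12\sum_id_it_i^2+\sum_{\{i,j\}:\,i\sim j}t_it_j-\sum_it_i
\]
on the nonnegative orthant. The optimality conditions are the first inequalities in \eqref{weights}, with equality on $S=\{i:t_i>0\}$. Let $P_i$ be the projection onto $E_i\cap x_i^\perp$, and set $W=\sum_{i\in S}t_iP_i$. Its trace is $\sum_id_it_i$.

Suppose that $Wz=\omega z$ with $z\ne0$ and $\omega>0$. Choose $i\in S$ maximizing $\|P_iz\|$; this maximum is positive. Then
\[
\omega\|P_iz\|=\|P_iWz\|\le\Big(t_i+\sum_{j\sim i}t_j\Big)\|P_iz\|\le\|P_iz\|.
\]
Hence $\|W\|\le1$. Moreover, for $i\in S$,
\[
\la Wx_i,x_i\ra\le\sum_{j\sim i}t_j=1-d_it_i.
\]
Computing the trace of $W$ in an orthonormal basis containing $(x_i)_{i\in S}$ gives $\sum_id_it_i\le n-\sum_id_it_i$.
\end{proof}

{\bf Step 2: The recursion.}
We use the cutting theorem of Chazelle and Friedman in its weighted form.

\begin{prop}[\cite{CF,Mat}]\label{cutting}
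Let finitely many affine hyperplanes in $\R^d$ carry nonnegative weights, and let $r\ge1$. Then $\R^d$ is a union of $O_d(r^d)$ simplices, possibly unbounded, with disjoint interiors, such that the hyperplanes meeting any one interior carry at most a fraction $1/r$ of the total weight.
\end{prop}

Families of vectors below may have repetitions. A \emph{box} in $A_1\times\dots\times A_s$ is a product of subfamilies $B_i\subset A_i$, called its \emph{sides}.

\begin{prop}\label{boxes}
Let $s\le n$, $\beta>n/2$, and let $D\ge0$ be an integer. There is $C_D=C_D(n,\beta)$ such that the following holds for all $K,w\ge1$ and $\eta\in(0,1]$. Let $E_1,\dots,E_s$ be nonzero subspaces of $\R^n$ with $\sum_i(\dim E_i-1)\le D$. Let $A_i$ be a finite family of unit vectors in $E_i$, with $|A_i|\le Kw$ whenever $\dim E_i\ge2$.

Then the $\eta$-orthogonal tuples in $A_1\times\dots\times A_s$ are covered by at most $C_DK^\beta$ boxes, in which every side either has at most $w$ members or lies within distance $C_D\eta^{2^{-D}}$ of a line through the origin.
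\end{prop}

\begin{proof}
We use induction on $D$. Let $I=\{i:\dim E_i\ge2\}$. One box suffices if $I$ is empty, which covers $D=0$. One box also suffices if $\eta>(\lambda/3)^2$, provided $C_D$ is large. So assume that $I\ne\emptyset$, that $\xi=\sqrt\eta/\lambda\le1/3$, and that an $\eta$-orthogonal tuple exists.

Call a box \emph{thin} if, for some $i\in I$, its $i$th side lies within distance $\xi$ of a linear hyperplane of $E_i$. Projecting that side onto the hyperplane and normalizing moves each member by at most $2\xi$. It turns $\eta$-orthogonal tuples into $3\xi$-orthogonal ones. Apply the induction hypothesis and move the vectors back. This covers the $\eta$-orthogonal tuples of a thin box by at most $C_{D-1}K^\beta$ boxes, whose sides have at most $w$ members or lie within distance
\begin{equation}\label{radius}
C_{D-1}(3\xi)^{2^{-(D-1)}}+2\xi\le C'\eta^{2^{-D}}
\end{equation}
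of a line through the origin. Here $C'$ depends only on $n,\beta,D$.

For distinct $i,j\in I$, declare $i\sim j$ if $\|P_{E_i}P_{E_j}\|>\lambda$. Take $(t_i)$ from Lemma \ref{LP}. If $i\sim j$, some unit vector $e\in E_i$ has $\|P_{E_j}e\|>\lambda$. Every $y\in A_j$ with $\|P_{E_i}y\|<\sqrt\eta$ is then within distance $\xi$ of $E_j\cap e^\perp$. After setting aside at most $s^2$ thin boxes, we may thus assume that
\begin{equation}\label{transverse}
\|P_{E_i}y\|\ge\sqrt\eta\qquad(i\sim j,\ y\in A_j).
\end{equation}

Let $R$ be a large constant. Starting with the box $\prod_jA_j$, we process the indices $i\in I$ one at a time. At stage $i$, put $r=R^{t_i}$ and subdivide each current nonempty box $\prod_jB_j$ as follows.

For $j\sim i$ and $y\in B_j$, give the hyperplane $E_i\cap y^\perp$ weight $1/|B_j|$. Apply Proposition \ref{cutting}, with parameter $sr$, in a generic affine hyperplane of $E_i$. Take the cones over the interiors of the simplices, and their negatives. We obtain $O(r^{d_i})$ disjoint open cones, whose complement in $E_i$ is contained in a union $Z$ of $O(r^{d_i})$ linear hyperplanes. For each $j\sim i$, a cone meets $y^\perp$ for at most $|B_j|/r$ members $y\in B_j$.

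Set aside the members of $B_i$ within distance $\xi$ of $Z$; they give $O(r^{d_i})$ thin boxes. For any other $x\in B_i$, the closed ball of radius $\sqrt\eta$ about $x$ in $E_i$ lies in the cone containing $x$. If $j\sim i$, $y\in B_j$ and $|\la x,y\ra|\le\eta$, then \eqref{transverse} shows that $y^\perp$ meets this ball, and hence this cone.

For each cone, we may therefore keep only the remaining members of $B_i$ inside it, and only those $y\in B_j$, $j\sim i$, for which $y^\perp$ meets it. Finally, split the $i$th sides into pieces with at most $\lceil|B_i|/r^{d_i}\rceil$ members. Altogether this gives $O(r^{d_i})$ new current boxes. In each, the $i$th side has at most $\max\{1,2|B_i|/r^{d_i}\}$ members, and the $j$th side has at most $|B_j|/r$ members for $j\sim i$.

By \eqref{weights}, the last stage leaves at most $C_0R^{n/2}$ current boxes, with $C_0=C_0(n)$. Their sides indexed by $I$ have at most $\max\{1,2Kw/R\}$ members. The number of thin boxes set aside is bounded in terms of $n$ and $R$.

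For fixed $D,\eta,w$, let $F(K)$ be the largest number of boxes needed in any instance, when the allowed distance from a line is the right hand side of \eqref{radius}. We have shown that $F(1)\le1$ and
\[
F(K)\le C_0R^{n/2}F\big(\max\{1,2K/R\}\big)+C_1K^\beta,
\]
where $C_1$ depends only on $n,\beta,D,R$. Since $\beta>n/2$, we can fix $R\ge4$ with $C_0R^{n/2}(2/R)^\beta\le1/2$. Iteration then gives $F(K)\le C_DK^\beta$ for a suitable $C_D\ge C'$.
\end{proof}

\subsection{The lower bound}

Put $\tau=\delta+(1-\rho)^a$. If $\theta=0$, or if $\tau$ is bounded below by a positive constant, the required bound follows from \eqref{trivial}. So assume that $\theta>0$ and that $\tau$ is small. In particular $\rho\ge1/2$. Fix $\beta>n/2$ with $s/\beta\ge1+\theta-\epsilon$.

Suppose that $X$ has $p$ unit columns and $\gamma_{s,\rho}(X)\le\delta$. Call an $s$-tuple of columns \emph{admissible} if its smallest singular value is at least $\rho$. The $2\times2$ principal submatrices of its Gram matrix show that $|\la x_i,x_j\ra|\le1-\rho^2$ for $i\ne j$. Thus admissible tuples are $\eta$-orthogonal for $\eta=2\tau^{1/a}$.

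Apply Proposition \ref{boxes}, with every $A_i$ equal to the family of columns, and with
\[
E_i=\R^n,\qquad D=ns,\qquad w=\tau/\delta,\qquad K=\max\{1,p/w\}.
\]
It covers the admissible tuples by $O(K^\beta)$ boxes. Consider one of them, and let $J$ be the set of indices whose sides have more than $w$ members. Within such a side, any two vectors agree up to sign and an error $O(\tau)$.

There are at most $w^{s-|J|}$ choices for $(x_i)_{i\notin J}$. For each choice which extends to an admissible tuple in the box, fix one extension $(x_i^0)$. A unit vector $v$ which is $\delta$-served by any extension in the box satisfies
\[
|\la x_i^0,v\ra|\le\delta\quad(i\notin J),\qquad|\la x_i^0,v\ra|\lesssim\tau\quad(i\in J).
\]
By \eqref{slab}, the admissible tuples of the box together $\delta$-serve a set of measure
\[
\lesssim(w\delta)^{s-|J|}\tau^{|J|}=\tau^s.
\]
The whole sphere is served, so $K^\beta\tau^s\gtrsim1$. For small $\tau$ this forces $K>1$, and then
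\[
p=Kw\gtrsim\delta^{-1}\tau^{1-s/\beta}\ge\delta^{-1}\tau^{-\theta+\epsilon}.
\]
Theorem \ref{main} is proved. \qed

\section{Proof of Theorem \ref{three}}

\subsection{Counting orthogonal pairs}

The Szemer\'edi--Trotter theorem \cite{ST} says that $p$ points and $p$ lines in the real projective plane have $O(p^{4/3})$ incidences. Hence $p$ lines through the origin of $\R^3$ form $O(p^{4/3})$ orthogonal pairs. By \eqref{slab}, each pair $\delta$-serves a set of measure $O(\delta^2)$. So $\gamma_{2,1}(X)\le\delta$ implies $p^{4/3}\delta^2\gtrsim1$, which is the lower bound.

\subsection{Spreading the normals of a grid}

We start from Elekes's extremal configuration for that theorem \cite{Ele}, and spread its normals by a random linear map. The averaging is modelled on Kaufman's proof of the projection theorem \cite{Kau}.

\medskip
{\bf Step 1: The grid.}
Let $Q=\lceil\delta^{-1/2}\rceil$. Let $\mathcal F$ be the set of the $Q^4$ triples $f=(f_1,f_2,f_3)\in(0,1]^3$ with $f_1,f_3\in Q^{-1}\Z$ and $f_2\in Q^{-2}\Z$. The vectors
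\[
x_f=(1,f_1,f_2),\qquad y_f=(f_1f_3-f_2,-f_3,1)
\]
are orthogonal, and they take only $O(Q^3)$ values in all. Both are bounded and have a fixed coordinate equal to $1$, so
\begin{equation}\label{angles}
\max\{\angle(x_f,x_{f'}),\angle(y_f,y_{f'})\}\asymp\|f-f'\|.
\end{equation}
Moreover, for each $f\in\mathcal F$,
\begin{equation}\label{energy}
\sum_{f'\ne f}\|f-f'\|^{-2}\lesssim Q^4.
\end{equation}
Indeed, the points which differ from $f$ only in the second coordinate contribute at most $2\sum_{j\ge1}Q^4/j^2$. The others are at distance at least $1/Q$, and $O(\alpha^3Q^4)$ of them are within distance $\alpha\ge1/Q$. A dyadic summation gives \eqref{energy}.

\medskip
{\bf Step 2: The random map.}
Let $S$ be a random symmetric $3\times3$ matrix such that the entries of $S-\mathrm{Id}$ on and above the diagonal are independent and uniform in $[-1/10,1/10]$. For every unit vector $z$, the vector $Sz$ is bounded and has a density bounded by an absolute constant. To see this, choose $i$ with $|z_i|\ge3^{-1/2}$ and condition on the entries outside row and column $i$. Then $Sz$ is an affine function of the three remaining entries, with Jacobian $|z_i|^3$.

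Put $g=S^{1/2}$. Both $g$ and $g^{-1}$ distort angles by a bounded factor. The vectors $gx_f$ and $g^{-1}y_f$ are orthogonal; let $\nu_f$ be a unit normal to them. We claim that, for $\Delta=\|f-f'\|>0$,
\begin{equation}\label{collision}
\mathbb P\big(\angle(\nu_f,\nu_{f'})\le\delta\big)\lesssim(\delta/\Delta)^2.
\end{equation}

We may assume that $\Delta/\delta$ exceeds a large constant. Suppose that the event occurs. A rotation through an angle at most $\delta$ then brings the second pair into the plane of the first. For two orthogonal pairs in one plane, the angles between corresponding lines are equal. Hence $\angle(gx_f,gx_{f'})$ and $\angle(g^{-1}y_f,g^{-1}y_{f'})$ differ by at most $2\delta$. By \eqref{angles}, both are $\asymp\Delta$.

All four vectors are within angle $\delta$ of the plane $\nu_f^\perp$. So the cross products $gx_f\times gx_{f'}$ and $g^{-1}y_f\times g^{-1}y_{f'}$ are nonzero and make angles $O(\delta/\Delta)$ with $\nu_f$. They are parallel to $g^{-1}(x_f\times x_{f'})$ and $g(y_f\times y_{f'})$, respectively. Applying $g$, we obtain
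\[
\angle\big(x_f\times x_{f'},\ S(y_f\times y_{f'})\big)\lesssim\delta/\Delta.
\]
The two cross products here are deterministic, so the density bound proves \eqref{collision}.

\medskip
{\bf Step 3: Conclusion.}
By \eqref{energy} and \eqref{collision}, the expected number of pairs $(f,f')$ with $\angle(\nu_f,\nu_{f'})\le\delta$ is $O(Q^4+\delta^2Q^8)=O(Q^4)$. Fix $S$ for which this number is $O(Q^4)$. By \eqref{CS}, the caps of angular radius $\delta/2$ around the $\nu_f$ cover a set of measure $\gtrsim Q^4\delta^2\ge1$. Each cap is $(\delta/2)$-served by the normalizations of $gx_f$ and $g^{-1}y_f$. Lemma \ref{rotate} gives $N_{3,2}(\delta)\lesssim Q^3\log(1/\delta)$, as required. \qed

\appendix

\section{Proof of Lemma \ref{dilation}}\label{appA}

We need three classical facts, for which see \cite{CasQ}.
\begin{itemize}
\item A positive semidefinite rational quadratic form in $d$ variables is a sum of $d+3$ squares of rational linear forms. This theorem of Mordell follows from the Hasse--Minkowski theorem.
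\item Witt cancellation: the orthogonal complement in $\Q^n$ of a subspace isometric to $\Q^d$ is isometric to $\Q^{n-d}$.
\item In each rank there are finitely many isometry classes of positive definite unimodular lattices.
\end{itemize}
The use of unimodular lattices to obtain coordinates with bounded denominators, in the first half of the proof, is known; see Conway and Sloane \cite{CS}.

Two isometric lattices of rank $j$ in $\Q^j$ differ by a rational orthogonal matrix. By the third fact, there is a positive integer $b_1=b_1(n)$ such that every unimodular $\Gamma\subset\Q^j$ of rank $j\le n$ satisfies
\begin{equation}\label{sandwich}
b_1\Z^j\subset O\Gamma\subset b_1^{-1}\Z^j
\end{equation}
for some rational orthogonal matrix $O$.

The form $q^2(\la x,y\ra-\la Ax,Ay\ra)$ is positive semidefinite and takes integer values on $\Lambda$. By the first fact, it equals $\la Bx,By\ra$ for some $B\in\Q^{(d+3)\times d}$. The lattice $B\Lambda$ is integral, so Lemma \ref{neighbour} places it in a unimodular lattice of rank $d+3$. By \eqref{sandwich}, we may assume that $B\Lambda\subset b_1^{-1}\Z^{d+3}$. The map
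\[
\phi(x)=(Ax,\,q^{-1}Bx)
\]
is then an isometry of $\Q^d$ into $\Q^n$, with $\phi(\Lambda)\subset(b_1q)^{-1}\Z^n$.

Apply Lemma \ref{neighbour} again, now to $\phi(\Lambda)$. We obtain a unimodular lattice $\Lambda_1$ of rank $n$ with
\[
\phi(\Lambda)\subset\Lambda_1\subset(b_1q)^{-1}\Z^n.
\]
The projection of $\Lambda_1$ onto the span of $\phi(\Lambda)$ lies in the dual of $\phi(\Lambda)$, which is $\phi(\Lambda)$ itself. Hence $\Lambda_1$ is an orthogonal sum $\phi(\Lambda)\oplus\Lambda_2$, with $\Lambda_2$ unimodular.

By Witt cancellation, the rational span of $\Lambda_2$ is isometric to $\Q^{n-d}$. The first inclusion in \eqref{sandwich} shows that this span has an orthonormal basis in $b_1^{-1}\Lambda_2\subset(b_1^2q)^{-1}\Z^n$. Append this basis to the $d$ columns of $\phi$. The resulting matrix $U$ has the required properties with $b=b_1^2$. \qed

\section{Proof of Lemma \ref{good}}\label{appB}

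For $m\ge5$, a positive integer $N$ has $\asymp N^{m/2-1}$ representations as a sum of $m$ squares \cite{Gro}. So there are $\asymp H^{m-2}$ vectors of length $H$ in $\Z^m$. An imprimitive one is divisible by some $h_j$, and there are $O((H/h)^{m-2})$ of those. It remains to count the primitive $v$ of length $H$ which are not in $\cG$.

For such a $v$, the last successive minimum of $\Z^m\cap v^\perp$ exceeds $T$. The dual of this lattice is the orthogonal projection of $\Z^m$ onto $v^\perp$. Mahler's transference theorem \cite[Chapter VIII]{CasG} bounds the product of the last minimum of a lattice and the first minimum of its dual in terms of the rank. Thus some $z\in\Z^m$ satisfies $0<\operatorname{dist}(z,\R v)\lesssim1/T$.

The rank two lattice $\Z v+\Z z$ has covolume $O(H/T)$. A reduced basis $y_1,y_2$ of it has angle at least $\pi/3$, so
\[
\|y_1\|\,\|y_2\|\lesssim H/T.
\]
Both vectors have length between $1$ and $O(H)$. Hence the lattice contains $O(H^2/(\|y_1\|\|y_2\|))$ points of length at most $H$. We sum this over all possible pairs of nonzero integer vectors $y_1,y_2$, starting with $y_2$. The number of exceptional $v$ is at most a constant times
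\[
H^2\sum_{0<\|y_1\|\lesssim H}\frac1{\|y_1\|}\Big(\frac{H}{T\|y_1\|}\Big)^{m-1}
\lesssim\frac{H^{m+1}\log H}{T^{m-1}}=H^{m-3}\log H.
\]
This is $o(H^{m-2})$, and the lemma follows. \qed

\begin{thebibliography}{99}

\bibitem{AS} P.~K. Agarwal and M. Sharir, The number of congruent simplices in a point set, \emph{Discrete Comput. Geom.} 28 (2002), 123--150.

\bibitem{BT} J. Bourgain and L. Tzafriri, Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis, \emph{Israel J. Math.} 57 (1987), 137--224.

\bibitem{CasG} J.~W.~S. Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.

\bibitem{CasQ} J.~W.~S. Cassels, \emph{Rational Quadratic Forms}, Academic Press, 1978.

\bibitem{CF} B. Chazelle and J. Friedman, A deterministic view of random sampling and its use in geometry, \emph{Combinatorica} 10 (1990), 229--249.

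\bibitem{Chr} S. Chr\'etien, On the restricted invertibility problem with an additional orthogonality constraint for random matrices, arXiv:1511.05463.

\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane, Low-dimensional lattices V. Integral coordinates for integral lattices, \emph{Proc. Roy. Soc. London A} 426 (1989), 211--232.

\bibitem{Ele} G. Elekes, Sums versus products in number theory, algebra and Erd\H os geometry, in \emph{Paul Erd\H os and his Mathematics II}, Bolyai Soc. Math. Stud. 11, 2002, 241--290.

\bibitem{FK} N. Frankl and A. Kupavskii, On the Erd\H os--Purdy problem and the Zarankiewitz problem for semialgebraic graphs, arXiv:2112.10245.

\bibitem{Gro} E. Grosswald, \emph{Representations of Integers as Sums of Squares}, Springer, 1985.

\bibitem{Hal} P.~R. Halmos, Normal dilations and extensions of operators, \emph{Summa Brasil. Math.} 2 (1950), 125--134.

\bibitem{Kau} R. Kaufman, On Hausdorff dimension of projections, \emph{Mathematika} 15 (1968), 153--155.

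\bibitem{Kne} M. Kneser, Klassenzahlen definiter quadratischer Formen, \emph{Arch. Math.} 8 (1957), 241--250.

\bibitem{MO} \'A.~D. Mart\'inez and O. Ortega-Moreno, Polarization problems and Coxeter systems, arXiv:2605.28744.

\bibitem{Mat} J. Matou\v sek, Cutting hyperplane arrangements, \emph{Discrete Comput. Geom.} 6 (1991), 385--406.

\bibitem{Rog} C.~A. Rogers, A note on coverings, \emph{Mathematika} 4 (1957), 1--6.

\bibitem{SS} D.~A. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, \emph{Israel J. Math.} 190 (2012), 83--91.

\bibitem{ST} E. Szemer\'edi and W.~T. Trotter, Extremal problems in discrete geometry, \emph{Combinatorica} 3 (1983), 381--392.

\end{thebibliography}

\end{document}
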